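\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TMT}[1]{\mathsf{TMT}_{#1}}
\newcommand{\OTM}[1]{\mathsf{OTM}_{#1}}
\newcommand{\Match}{\mathrm{MATCH}}
\newcommand{\Odd}{\mathrm{ODD}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Price of Two Transcripts: Tight Tradeoffs Between
Pops, Window Size, and Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of computing with two pop-enabled transcripts.
Salishev showed that they make a bounded-window controller universal and
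simulate any fixed number of transcripts with polynomial overhead. If the
controller consults $w$ bits and a block holds $b$ bits, we prove that
simulating $t$ rounds of three or more transcripts takes
$\Theta(t^2/(wb))$ pops, for all $w$ up to a constant fraction of $t$.
The lower bound allows nonuniform and nondeterministic controllers and
charges nothing for append-only reasoning. In particular, three stacks are
quadratically faster than two on one-way input. The best previous exponent
known to us is $4/3$, due to Li (1988).

For windows of at least logarithmic size, the tradeoff also holds under
two-sided error, even for exponentially small advantage. The proof uses a
canonical planar separator that its two sides can verify with little
communication.

Finally, we allow $pn$ random-access retrievals from an input of length
$n$. The Walsh--Hadamard transform, which three transcripts compute in
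$O(n\log n)$ rounds, then takes $\Theta(n^2/(pwb))$ pops on two. With no
limit on retrieval it takes $\Theta(n^{3/2}/\sqrt{wb})$ rounds.
\end{abstract}

\section{Introduction}

A Transformer with a bounded window depends on a surrounding manager for
its long-term memory. Salishev~\cite{Salishev} models that manager by the
class $\TMT{k}$, in which a finite controller pushes and pops blocks on $k$
transcript channels, and by the equivalent class $\OTM{k}$ of $k$
orchestrated one-channel agents. Two pop-enabled channels are universal,
so further channels add no languages. Proposition~2 of that paper adds
that $\OTM{2}$ simulates $\OTM{k}$ with polynomial overhead, and
Proposition~1 shows that a larger fixed window adds no power. A system
that pays for each model call needs the quantitative version of these
statements:

\begin{quote}
How much time is lost by keeping only two pop-enabled transcripts, and how
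much of it can be recovered by a larger window, by sampling, or by
retrieval from the input?
\end{quote}

We answer with matching upper and lower bounds in four resources:
\begin{enumerate}[leftmargin=1.5em]
\item the number of pops,
\item the number $w$ of bits consulted in a round, including all control
states and visible windows,
\item the number $b\le w$ of bits in a block,
\item the number of input symbols retrieved, where retrieval is allowed.
\end{enumerate}

\paragraph{Cost summary}
The language $\Match$ consists of three interleaved well-bracketed streams,
and $\Odd$ is a parity variant of it. Three transcripts decide both in
real time. They compute the Walsh--Hadamard transform $x\mapsto Hx$ over
$\F_3$ in $O(n\log n)$ rounds. In the parameter ranges of
Section~\ref{sec:results}, two transcripts need the following numbers of
pops:
\[
\begin{array}{ll}
\Match,\ \text{nondeterministic} & \Theta(n^2/(wb)),\\[2pt]
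\Odd,\ \text{two-sided error} & \Theta(n^2/(wb)),\\[2pt]
Hx,\ \text{with $pn$ retrievals} & \Theta(n^2/(pwb)).
\end{array}
\]
All three upper bounds are deterministic.

\paragraph{Results and contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \emph{Exact overhead.}
For every fixed $k\ge3$, the worst-case cost of simulating $t$ steps of
$\OTM{k}$ in $\OTM{2}$ is $\Theta(t^2)$. Linear cost is restored exactly
when $wb=\Omega(t)$ (Theorems~\ref{thm:upper} and~\ref{thm:nondet}).

\item \emph{Sampling.}
With a small constant fraction of $n^2/(wb)$ pops, a sampling controller
decides $\Odd$ with probability at most $1/2+2^{-\Omega(n)}$ on a fixed
input distribution (Theorem~\ref{thm:error}). An ordinary separator
argument covers the accepted inputs by overlapping rectangles, which does
not control two-sided error. Lemma~\ref{lem:separator} turns the cover
into a partition.

\item \emph{Retrieval.}
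For the transform, multiplying the retrieval budget by $p$ divides the
optimal number of pops by $\Theta(p)$ (Theorem~\ref{thm:retrieval}). One
consequence is an $\Omega(n^{3/2}/\sqrt{\log n})$ bound for Turing machines
with one work tape, two-way input, and an output tape. The best previous
bound known to us for a near-linear-time function in that model is
$\Omega(n^{5/4})$~\cite{DM}.
\end{enumerate}

\paragraph{Scope}
In the lower bounds the controller is an arbitrary function of its $w$
consulted bits and may depend on $n$. They therefore apply to Transformers
of any depth and width behind this interface. The upper bounds specify
abstract controllers, and we do not construct Transformer weights for them.
Tightness is up to constant factors, including constant factors in $w$
and $b$. Logarithms are binary.

\section{Related Work}

\paragraph{Context management}
Salishev~\cite{Salishev} and Cui, Wei, and He~\cite{CWH} show that the power
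of a fixed-window Transformer is governed by its context manager. We use
the interface of~\cite{Salishev} and measure costs inside its universal
regime.

\paragraph{Three stacks versus two}
Li~\cite{Li} used the planarity of two-stack computations to simulate them
on one nondeterministic tape in time $O(t^{3/2}\sqrt{\log t})$. Combined
with nearly quadratic one-tape lower bounds~\cite{Maass}, this separates
three stacks from two by $n^{4/3}$ up to polylogarithmic factors. Since one
tape simulates any fixed number in quadratic time, that reduction cannot
give a larger exponent. With more storage the overhead is small.
Okechukwu~\cite{Okechukwu} simulates any fixed number of tapes on-line by
two tapes, hence by four stacks, in time $O(t\log t/\log\log t)$.

\paragraph{Pushdown expanders}
Galil, Kannan, and Szemer\'edi~\cite{GKS} connected one-tape lower bounds
with separators of pushdown graphs. From the monotone expanders of
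Bourgain and Yehudayoff~\cite{BY}, Dujmovi\'c, Sidiropoulos, and
Wood~\cite{DSW} obtained expanders made of three noncrossing matchings.
Our hard inputs encode these graphs. Both the use of planarity and the use
of pushdown graphs as hard instances come from this literature. We apply
them directly to the two-stack run, through a description of a cut that
loses no logarithmic factor.

\paragraph{Separators and communication}
Our separator follows the levels-and-cycle construction of Lipton and
Tarjan~\cite{LT79}. The added property is that two parties can cheaply
verify that their cut is the canonical one. Canonical separators have been
used to avoid double counting in algorithms~\cite{MM}, and rectangles with
varying input partitions are studied in multi-partition communication
complexity~\cite{DHJSS}.

\paragraph{Rereading the input}
Maass, Schnitger, Szemer\'edi, and Tur\'an~\cite{MSST} separate three stacks
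from two by a superlinear bound when the input is two-way. Dietzfelbinger
and Maass~\cite{DM} prove that matrix transposition takes $\Theta(n^{5/4})$
steps with one work tape and an output tape. Ramya and Shastri~\cite{RS}
prove an $\Omega(n^{4/3})$ bound for linear maps on planar arithmetic
circuits with repeated inputs. Our retrieval bound adapts the
output-counting method of Borodin and Cook~\cite{BC} and
Abrahamson~\cite{Abrahamson}, with pieces of a planar graph in place of time
intervals. Table~\ref{tab:compare} collects the bounds.

\begin{table*}[t]
\caption{Lower bounds on time or size. The machines in this table have a
fixed finite controller, apart from an input address.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\hline
Work & Model & Input access & Task & Lower bound\\
\hline
Li~\cite{Li} & Two stacks & One-way & Nondeterministic acceptance
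 & $n^{4/3}/\log^{O(1)}n$\\
Dietzfelbinger and Maass~\cite{DM} & One tape & Two-way & Transduction
 & $\Omega(n^{5/4})$\\
Ramya and Shastri~\cite{RS} & Planar arithmetic circuit & Repeated inputs
 & Linear map & $\Omega(n^{4/3})$\\
\hline
Theorem~\ref{thm:nondet} & Two stacks & One-way
 & Nondeterministic acceptance & $\Omega(n^2)$\\
Theorem~\ref{thm:error} & Two stacks & One-way
 & Bounded-error decision & $\Omega(n^2/\log n)$\\
Theorem~\ref{thm:retrieval} & Two stacks & Random access
 & Bounded-error transduction & $\Omega(n^{3/2}/\sqrt{\log n})$\\
\hline
\end{tabular}
\end{table*}

\section{Model}

\subsection{Two-transcript managers}

A member of $\TMT{k}$ is a deterministic finite controller with $k$ stacks
and one-way input ending in $\dashv$. In a round it sees the stack tops,
may read one symbol, may push or pop once on each stack, and may emit one
symbol. For fixed $k$, the classes $\TMT{k}$ and $\OTM{k}$ simulate each
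other with constant-factor overhead~\cite[Thm.~3 and Prop.~2]{Salishev}.
The following form of the case $k=2$ makes the sizes explicit.

\begin{definition}[Manager]
Let $1\le b\le w$ be integers. A \emph{$(w,b)$-manager} has at most $2^w$
states, one of them initial, and two initially empty stacks over an
alphabet of at most $2^b$ blocks. Each nonhalting state prescribes one
action:
\begin{itemize}[leftmargin=1.5em]
\item do nothing;
\item push a specified block on a specified stack;
\item pop a specified stack, which returns the removed block;
\item read, which returns the next symbol of the input $x\dashv$;
\item emit a specified symbol.
\end{itemize}
A \emph{round} performs this action. The next state is a function of the
current state, the returned value if any, and a fresh uniform seed from a
finite set. Deterministic managers ignore the seeds. Popping an empty
stack or reading past $\dashv$ aborts the run.

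An acceptor does not emit. Its run \emph{accepts} if it halts in an
accepting state after reading $\dashv$, and rejects otherwise. In a
\emph{retrieval manager}, read is replaced by actions $\mathrm{fetch}(i)$
that return $x_i$.
\end{definition}

\begin{proposition}[Transcript instantiation]
\label{prop:embed}
Consider a transcript system with two pop-enabled channels and any number
of append-only channels. Suppose that its control states and visible
windows together fit in $w$ bits and that a block fits in $b$ bits. An
$(O(w),O(b))$-manager simulates it with $O(1)$ rounds per step and at most
one pop for each pop of the system.
\end{proposition}

\begin{proof}
The state holds the control states and windows. A block that leaves the
window of a pop-enabled channel is pushed on the corresponding stack and is
popped when it becomes visible again. Each stack begins with a bottom
marker, which is pushed back whenever it is popped. A block that leaves an
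append-only window never returns and is discarded.
\end{proof}

\begin{lemma}[Blocking]
\label{lem:block}
Every $(w,b)$-manager, with or without retrieval, is simulated by a
$(w',w')$-manager with $w<w'=O(w)$. Probabilities, input accesses, outputs,
and verdicts are preserved. A run with $T$ rounds and $P$ pops becomes one
with at most $2T$ rounds and $Pb/w$ pops.
\end{lemma}

\begin{proof}
Let $r=\lceil w/b\rceil$. Keep the top of each stack in a buffer in the
state. When a buffer reaches $2r$ blocks, push its oldest $r$ as one large
block. When a pop finds its buffer empty, first pop a large block into it.
Each large operation leaves $r$ blocks in the buffer. Hence at least $r$
original pops separate a successful large pop from the preceding large
operation on the same stack.
\end{proof}

It therefore suffices to prove each lower bound for $b=w$.

\subsection{Run graphs and interfaces}

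A set of pairs of integers is \emph{noncrossing} if it contains no $(i,j)$
and $(i',j')$ with $i<i'<j<j'$. On $\ell$ points such a set has at most
$2\ell$ pairs, and there are $2^{O(\ell)}$ such sets. For a vertex set $S$,
write $\partial S$ for its \emph{boundary edges}, those with exactly one end
in $S$.

\begin{definition}[Run graph]
In a finite run of a $(w,w)$-manager, mark the first round, every pop,
every push whose block is later popped, every $w$-th read, and every $w$-th
emit. Each marked round is a vertex, named by its round number. It
\emph{owns} that round and the following ones up to, but excluding, the next
marked round. Join consecutive vertices by \emph{spine edges}. Join each
marked push to its pop by an \emph{arc}, drawn above the spine for stack~1
and below it for stack~2. An edge is named by its ends and by which of
these three types it has.
\end{definition}

The arcs of one stack do not cross. A run graph is thus a connected plane
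multigraph of maximum degree at most three, and the edge names determine
its embedding. A vertex owns at most $w$ reads and $w$ emits. If the run
has $P$ pops and at most $n+1$ reads and emits in total, its number of
vertices satisfies
\begin{equation}
\label{eq:size}
N\le 1+2P+(n+1)/w.
\end{equation}

\begin{definition}[Interface]
A \emph{cut run} is an accepting run with a vertex set $S$. The rounds
owned by $S$ are red and the others blue. An input position has the color
of the round that reads it. Let $I_1,\dots,I_\ell$ be the maximal
monochromatic intervals of rounds. For $i<j\le\ell+1$, let $z^c_{ij}$ be
the word of blocks, from bottom to top, pushed on stack $c$ during $I_i$
and popped during $I_j$. Here $j=\ell+1$ stands for never being popped.
The \emph{interface} records:
\begin{enumerate}[leftmargin=1.5em]
\item $\ell$, the color of $I_1$, and the state and number of symbols read
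at the start of each interval;
\item the noncrossing sets
$\Pi_c=\{(i,j):z^c_{ij}\text{ is nonempty}\}$;
\item the words $z^c_{ij}$ for which $j\le\ell$ and $I_i,I_j$ have different
colors.
\end{enumerate}
\end{definition}

The interface determines the colors of the input positions. If
$|\partial S|\le s$, then $\ell\le s+1$ and the recorded words contain at
most $s$ blocks. The read counts form a nondecreasing sequence. For inputs
of length $n$ and $s\ge1$, the number of these interfaces is therefore at
most
\begin{equation}
\label{eq:count}
2^{O(ws)}\binom{n+1+s}{s}.
\end{equation}

\begin{lemma}[Splicing]
\label{lem:splice}
Suppose two cut runs on inputs of length $n$ have the same interface. The
red intervals of the first and the blue intervals of the second form an
accepting run with that interface. Its input agrees with the first input on
red positions and with the second on blue positions.

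If the two cut runs also have the same boundary edges, every round keeps its
number. The new graph then consists of the red vertices of the first graph
and the blue vertices of the second, each with its original incident edges.
\end{lemma}

\begin{proof}
States and input positions agree between consecutive intervals, so only the
stacks need checking. Fix a stack and omit its index. Interval $I_j$
removes the suffix $z_{1j}z_{2j}\cdots z_{j-1,j}$, inspects nothing below
it, and leaves $z_{j,\ell+1}z_{j,\ell}\cdots z_{j,j+1}$ in its place. It
can be executed on any stack with that suffix.

Give each $(i,j)\in\Pi$ its word in the run that supplies $I_i$. For
$j\le\ell$ this is also its word in the run that supplies $I_j$, because
either the runs coincide or the word is recorded in the interface. We claim
that before $I_j$ the new stack holds the words of the pairs $(h,i)\in\Pi$
with $h<j\le i$, ordered by increasing $h$ and then by decreasing $i$.
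Since $\Pi$ is noncrossing, $i$ is nonincreasing along this order. The
words with $i=j$ thus form the suffix that $I_j$ needs, and executing $I_j$
gives the claim for $j+1$. This proves the first part.

For the second part, the boundary spine edges give the round at which each
interval starts. A pushed block is popped in the new run exactly when it
was popped in the run supplying the push. Read counts are unchanged too, so
all marks are inherited. Arcs within one color are inherited from the run
supplying that color. The remaining arcs pair the pushes and pops of a
recorded word in reverse order, and these rounds are the same in both runs.
\end{proof}

\subsection{Three-transcript tasks}

\begin{definition}[Tasks]
Take an alphabet with a neutral letter $\diamond$ and with opening and
closing brackets, each carrying a channel in $\{1,2,3\}$ and a bit. A word
is \emph{balanced} if the brackets of each channel, with their bits ignored,
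form a well-bracketed sequence. Let $\Match$ contain the balanced words in
which every matched pair has equal bits. Let $\Odd$ contain the balanced
words in which an odd number of matched pairs have both bits equal to~$1$.

For $n=2^\nu\ge2$, define $H_{uv}=(-1)^{u\cdot v}\in\F_3$ for
$u,v\in\{0,1\}^\nu$. The \emph{transform task} is to emit the entries of
$Hx$ in lexicographic order, given $x\in\F_3^n$.
\end{definition}

\begin{proposition}[Cost with three transcripts]
\label{prop:three}
Members of $\TMT{3}$ decide $\Match$ and $\Odd$ in $n+1$ rounds and solve
the transform task in $O(n\log n)$ rounds.
\end{proposition}

\begin{proof}
For the languages, push the bit of each opening bracket on its channel and
pop it at the closing bracket. The controller compares the bits or updates
a parity.

For the transform we use the standard fast algorithm. Keep the current
vector $z$ on channel~1 with $z_0$ on top. A stage pops consecutive pairs
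and pushes $z_{2i}+z_{2i+1}$ on channel~2 and $z_{2i}-z_{2i+1}$ on
channel~3. It then moves channel~3, followed by channel~2, onto channel~1.
This applies the two-point transform to the last index bit and rotates that
bit to the front, so $\nu$ stages produce $Hx$. To count stages, flag
index~$1$ and let each stage move the flag from $2i+a$ to $an/2+i$, where
$a\in\{0,1\}$. It first returns to index~$1$ after $\nu$ stages.
\end{proof}

\section{Theoretical Results}
\label{sec:results}

\subsection{Simulation by two transcripts}

\begin{theorem}[Upper bound]
\label{thm:upper}
Fix $A\in\TMT{k}$. For all $1\le b\le w$, a deterministic
$(O(w),O(b))$-manager simulates the first $t$ rounds of $A$, for every $t$,
with $O(t^2/(wb))$ pops and $O(t+t^2/(wb))$ rounds.
\end{theorem}

\begin{proof}
The state holds a buffer with the top symbols of each channel. All other
symbols lie on stack~1 in packets of $b$ symbols. Each packet is tagged
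with its channel, and the packets of one channel are in order. At the start
of a phase, each buffer has at most $2w$ symbols and holds either more than
$w$ symbols or its entire channel. The phase simulates $w$ rounds of $A$
in the buffers.

To restore the invariant, first push packets from the bottom of each buffer
while it has more than $2w$ symbols. Then move stack~1 to stack~2. If a
packet is met whose buffer has at most $w$ symbols, put it at the bottom of
that buffer instead. Finally move stack~2 back. With bottom markers this
takes $O(1+kt/b)$ pops. It happens at most $t/w$ times, and only if
$t\ge w\ge b$.
\end{proof}

\subsection{Hard inputs and a verifiable separator}

We use the following theorem of Dujmovi\'c, Sidiropoulos, and Wood
\cite[Thm.~3, in the two-sided form of Lem.~9 and Sec.~6]{DSW}. For some
$\epsilon\in(0,1]$ there are arbitrarily large bipartite graphs with sides
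$A_1,A_2$ of equal size and two properties. Every set $Z$ within one side
with $|Z|\le|A_1|/2$ has at least $(1+\epsilon)|Z|$ neighbors. In a
suitable vertex order, the edges split into three noncrossing matchings.

A \emph{template} is a balanced word with its bits left unspecified. Under
a coloring of its positions, a matched pair is \emph{split} if its two
brackets have different colors.

\begin{lemma}[Hard template]
\label{lem:template}
There is $\gamma>0$ such that, for every large $n$, some template of length
$n$ with $m=\lfloor n/13\rfloor$ designated positions has the following
property. If its positions are colored red and blue with at most
$\gamma m$ color changes, and between $m/8$ and $m/2$ designated positions
are red, then at least $\gamma m$ matched pairs are split.
\end{lemma}

\begin{proof}
Take one of the graphs above with $M\ge m$ vertices. We first check edge
expansion. Let $X$ contain at most half the vertices, with
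$|X\cap A_1|\ge|X\cap A_2|$ by symmetry. Choose $Z\subseteq X\cap A_1$ of
size $\min(|X\cap A_1|,\lfloor|A_1|/2\rfloor)$. Then $|Z|\ge|X\cap A_2|$
and $|Z|\ge|X|/3$. At least $\epsilon|Z|$ neighbors of $Z$ lie outside $X$,
so $|\partial X|\ge\epsilon|X|/3$.

Divide the vertex order into $m$ intervals with sizes in $[M/(2m),2M/m]$
and contract each interval. Within each matching, discard loops and
repeated edges. This gives noncrossing edge sets $E_1,E_2,E_3$ on
$\{1,\dots,m\}$, each of size at most $2m$. Every edge of $E_c$ represents
at most $2M/m$ original edges.

For $v=1,\dots,m$ write a segment that begins with a designated $\diamond$.
For each $c$, continue with closing brackets of channel $c$ for the edges
$(u,v)\in E_c$ with $u<v$, then opening brackets for the edges
$(v,u)\in E_c$ with $u>v$, both in decreasing order of $u$. The matched
pairs are exactly the edges. The length is at most $13m$, and we pad it to
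$n$ with $\diamond$.

Set $\gamma=\epsilon/768$ and consider a coloring as in the statement. Let
$X$ and $Y$ be the sets of original vertices whose segments are entirely red
and entirely blue. At most $\gamma m\le m/16$ segments have both colors.
Hence $|X|,|Y|\ge M/32$, and at most $2\gamma M$ vertices lie in neither
set. As degrees are at most three, at least
\[
\epsilon M/96-6\gamma M=2\gamma M
\]
edges join $X$ to $Y$. They give at least $\gamma m$ split pairs.
\end{proof}

\begin{lemma}[Verifiable separator]
\label{lem:separator}
Let $G$ be a run graph with $N$ vertices and nonnegative integer vertex
weights of total $m>0$, each at most $m/16$. A fixed rule selects a vertex
set $S(G)$ with the following properties.
\begin{enumerate}[leftmargin=1.5em]
\item Its weight lies in $[m/8,m/2]$, and
$|\partial S(G)|\le8\lceil\sqrt N\rceil+1$.
\item Suppose that vertex names and $m$ have $O(w)$ bits. Split the vertices
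between two parties, with $s$ edges between them. Each party knows its own
vertices, their weights, and their incident edges. A deterministic protocol
with $O((s+\sqrt N)w)$ bits decides whether the first party holds exactly
$S(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The rule.}
Order names lexicographically, and name each face by the least directed
edge on its boundary walk. Let $d(f)$ be the distance in the dual graph
from the least face to $f$. The \emph{parent edge} of any other face $f$ is
the least edge separating it from a face at distance $d(f)-1$. The parent
edges form a spanning tree of the dual. By planar duality the remaining
edges form a spanning tree $\tau$ of $G$, which we root at the first vertex.

Let $\lev(v)$ be the least value of $d$ on a face at $v$. Since $v$ has
degree at most three, any two distinct faces at $v$ share an edge. Each
face at $v$ therefore has distance $\lev(v)$ or $\lev(v)+1$, and the levels
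of adjacent vertices differ by at most one. It follows that the sets
$V_i=\{v:\lev(v)\le i\}$, for $i\in\mathbb Z$, have disjoint boundaries.

Put $L=\lceil\sqrt N\rceil$, and let $j$ be least such that $V_j$ has weight
above $m/2$. There are at most $3N/2$ edges, so any $L$ consecutive indices
include one with $|\partial V_i|\le2L$. Let $i_1$ and $i_2$ be the least
such indices in $[j-L,j-1]$ and $[j,j+L-1]$. Both $V_{i_1}$ and the
complement of $V_{i_2}$ have weight at most $m/2$. If either has weight at
least $m/8$, let $S(G)$ be the first that does.

Otherwise the band $B=V_{i_2}\setminus V_{i_1}$ has weight above $3m/4$.
Let $B_v$ be the intersection of $B$ with the subtree of $\tau$ rooted at
$v$. For a deepest $v$ such that $B_v$ has weight at least $m/8$, that
weight is at most $3m/8+m/16$. We may thus set $S(G)=B_v$ for the least $v$
such that $B_v$ has weight in $[m/8,m/2]$. This $v$ is not the root.

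\emph{The boundary.}
Only the last case needs an argument. At most $4L$ edges of $\partial B_v$
leave $B$. The others have both ends in $B$ and leave the subtree of $v$.
The edges leaving that subtree form a fundamental cycle of the dual tree.
They consist of the edge of $\tau$ above $v$ and the parent edges of at most
two faces at each distance. If the parent edge of $f$ has an end in $B$,
then $i_1<d(f)\le i_2+1$, which allows at most $2L$ distances. Hence
$|\partial B_v|\le8L+1$.

\emph{The protocol.}
Both parties know the $s$ edges between them, which we call cut edges. A
face is \emph{shared} if it borders a cut edge. There are at most $2s$
shared faces, and every other face has its whole boundary walk on one side.
The parties proceed as follows.
\begin{enumerate}[leftmargin=1.5em]
\item They exchange vertex counts, total weights, and the least directed
edge. From each directed cut edge entering its side, a party follows the
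face walk until it leaves again. It announces the exit and the least
directed edge seen. Each party can now name all faces at its vertices.

\item Each party knows a subgraph of the dual. The two subgraphs cover the
dual and meet only in shared faces. The parties run Dijkstra's algorithm,
starting with the least face settled. In one step, each announces the
unsettled shared face with the smallest distance obtainable from a settled
face by a path in its own subgraph, together with that distance. The better
offer is settled. This is correct because a shortest path stays in one
subgraph between consecutive shared faces. After at most $2s$ steps each
party can compute $d$ on all its faces.

\item For each shared face, both announce their least candidate for its
parent edge. Each party now knows the levels of its vertices and which of
its edges belong to $\tau$.

\item They find $j$ by binary search, exchanging weights. They exchange
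their contributions to $|\partial V_i|$ for the $2L$ relevant indices, and
then to the weights of $V_{i_1}$ and $V_{i_2}$. This determines the case of
the rule.

\item In the last case, deleting the cut edges divides $\tau$ into at most
$s+1$ subtrees, each held by one party. Its holder announces the weight it
has in $B$, its incident cut edges in $\tau$, and whether it contains the
root. Both parties then know how these subtrees fit together, so each can
compute the weight of $B_v$ for its own vertices $v$. They exchange their
least candidates. The holder of the selected $v$ announces which cut edges
of $\tau$ lie below it.

\item Each party now knows which of its vertices lie in $S(G)$. One bit
from each decides the question.
\end{enumerate}
They exchange $O(s+L+\log N)$ names and numbers of $O(w)$ bits each.
\end{proof}

\subsection{Exact overhead under nondeterminism}

As in~\cite{Salishev}, acceptance with positive probability expresses
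nondeterminism. Let $E$ be the set of matched pairs of the template in
Lemma~\ref{lem:template}. For $x,y\in\{0,1\}^E$, let $W(x,y)$ be the word
with bits $x$ on the opening brackets and $y$ on the closing brackets. It
belongs to $\Match$ exactly when $x=y$, and to $\Odd$ exactly when
$x\cdot y$ is odd.

\begin{theorem}[Pop--window tradeoff]
\label{thm:nondet}
There is an absolute constant $\alpha>0$ with the following property. Let
$w\le\alpha n$. Suppose a $(w,b)$-manager accepts a word of length $n$ with
positive probability exactly when it belongs to $\Match$. Then on some such
word of $\Match$, every accepting run has more than $\alpha n^2/(wb)$ pops.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, it suffices to refute the following for a small
absolute constant $\kappa$: we have $b=w\le\kappa n$, and every $W(x,x)$ has
an accepting run with at most $\kappa(n/w)^2$ pops. Note that
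$n\ge1/\kappa$ is large.

Fix one such run for each $x$. Weight each vertex by the number of
designated positions it reads, which is at most $w\le m/16$. Cut the run
along $S(G)$. By~\eqref{eq:size}, $N\le5\kappa(n/w)^2$, so all these cuts
have at most
\[
s=O(\sqrt\kappa\,n/w)
\]
boundary edges. The logarithm of~\eqref{eq:count} is
$O(n\sqrt\kappa\log(1/\kappa))$. For small $\kappa$ we thus have
$s\le\gamma m$ and at most $2^{\gamma m/4}$ interfaces.

Each interface that occurs colors the input with at most $s$ changes. By
Lemma~\ref{lem:template}, it splits a set $F\subseteq E$ of at least
$\gamma m$ pairs. Suppose $x$ and $x'$ share this interface.
Lemma~\ref{lem:splice} gives an accepted word in which each pair $e\in F$
carries the bits $x_e$ and $x'_e$. Hence $x$ and $x'$ agree on $F$. One
interface therefore serves at most a $2^{-\gamma m}$ fraction of the vectors
$x$, and $2^{\gamma m/4}$ interfaces cannot serve them all.
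\end{proof}

\subsection{Two-sided error}

\begin{theorem}[Exponentially small advantage]
\label{thm:error}
There is an absolute constant $\alpha>0$ with the following property. Let
$w\le\alpha n$. Suppose every run of a $(w,b)$-manager on inputs of length
$n$ has at most $2^w$ rounds and at most $\alpha n^2/(wb)$ pops. For
independent uniform $x,y$, it decides correctly whether $W(x,y)\in\Odd$ with
probability at most $1/2+2^{-\alpha n}$.
\end{theorem}

\begin{proof}
As before, assume that $b=w\le\kappa n$ and that there are at most
$\kappa(n/w)^2$ pops. Fix the seed of every round. It suffices to prove
the bound for each such choice, and each input now has a unique run. Weight
and cut each accepting run as in Theorem~\ref{thm:nondet}.

The \emph{signature} of an accepted input consists of its interface, its
boundary edges, and the messages exchanged in Lemma~\ref{lem:separator}
when the first party holds the red vertices. Round numbers and $n$ are at
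most $2^w$ in an accepting run. The two new components thus take
$O((s+\sqrt N)w)=O(\sqrt\kappa\,n)$ bits. For small $\kappa$ there are at
most $2^{\gamma m/4}$ signatures, and they partition the accepted inputs.

We claim that each class is a \emph{rectangle}: the product of a set of
assignments to the red positions and a set of assignments to the blue
positions. Take two inputs in the class and splice their runs. Every round
keeps its number and hence its seed, so the result is the unique run on the
mixed input. Its weighted graph $G'$ has the red half of the first graph
and the blue half of the second. Each message of the protocol depends only
on the sender's half and the earlier messages. By induction, the messages
on $G'$ are those in the common signature, and they end with a positive
answer. The red set is therefore $S(G')$. So the mixed input has the same
signature, which proves the claim.

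Put $\chi=(-1)^{x\cdot y}$. Let $R$ be a class and $F$ its set of split
pairs, so $|F|\ge\gamma m$. Fix the bits of all other pairs. Up to sign,
$\chi$ becomes the Hadamard matrix of order $2^{|F|}$, with rows indexed by
the red bits and columns by the blue bits. This matrix has operator norm
$2^{|F|/2}$, which gives Lindsey's bound
\[
\bigl|\Ex[\mathbf 1_R\,\chi]\bigr|\le2^{-|F|/2}\le2^{-\gamma m/2}.
\]
Summing over the disjoint classes, the probability of a correct answer is
\[
\Pr[\chi=1]-\Ex[\mathbf 1_{\mathrm{accept}}\,\chi]
\le\tfrac12+2^{-|E|-1}+2^{-\gamma m/4}.
\]
Since $|E|\ge\gamma m$, the theorem follows.
\end{proof}

\begin{corollary}[Simulation overhead]
\label{cor:overhead}
Fix $k\ge3$.
\begin{enumerate}[leftmargin=1.5em]
\item Every member of $\OTM{k}$ running for $t$ steps is simulated in
$\OTM{2}$ in $O(t^2)$ steps. Some linear-time member of $\OTM{3}$ needs
$\Omega(t^2)$, even if the simulator is nondeterministic and only has to
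accept the same language.
\item Some linear-time member of $\OTM{3}$ needs $\Omega(t^2/\log t)$ steps
on any finite-control two-transcript system with error at most $1/3$.
\item Deciding $\Match$ in $O(n)$ rounds requires $wb=\Omega(n)$, and this
order suffices.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Propositions~\ref{prop:embed} and~\ref{prop:three}. Parts 1 and 3
follow from Theorems~\ref{thm:upper} and~\ref{thm:nondet}. For part 2, a
finite-control system with at most $n^2$ steps is an
$(O(\log n),O(1))$-manager that meets the round bound of
Theorem~\ref{thm:error}.
\end{proof}

\subsection{Retrieval from the input}

We need a known rank bound for Sylvester matrices (compare~\cite{BJS}) and
include its short proof.

\begin{lemma}[Submatrix rank]
\label{lem:rank}
The submatrix of $H$ on rows $I$ and columns $J$ has rank at least
$|I||J|/n$ over $\F_3$.
\end{lemma}

\begin{proof}
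The square of $H$ is $n$ times the identity, so $H$ is invertible. Choose a
set $Z$ of $|I|$ columns that are independent on the rows $I$. Translating
$Z$ by $g\in\{0,1\}^\nu$ multiplies row $u$ by $(-1)^{u\cdot g}$, so every
translate is independent too. A random translate meets $J$ in $|I||J|/n$
columns on average.
\end{proof}

We also use a theorem of Lipton and Tarjan~\cite[Thm.~2]{LT80}. In a planar
graph with $N$ vertices and nonnegative vertex costs of total at most one,
one can delete $O(\sqrt{N/\delta})$ vertices so that every remaining
component has cost at most $\delta$, for any $0<\delta\le1$.

\begin{theorem}[Pop--window--retrieval tradeoff]
\label{thm:retrieval}
There is an absolute constant $\alpha>0$ such that the following hold for
all $n=2^\nu$ and $p\ge1$.
\begin{enumerate}[leftmargin=1.5em]
\item Let $pw\le\alpha n$ and let $x$ be uniform. The probability that a
retrieval $(w,b)$-manager emits $Hx$ within $pn$ fetches,
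$\alpha n^2/(pwb)$ pops, and $2^w$ rounds is at most $2^{-w}$.
\item Let $w\ge\log n$ and $pw\le n$. A deterministic retrieval
$(O(w),O(b))$-manager emits $Hx$ with at most $pn$ fetches, $O(n^2/(pwb))$
pops, and $O(pn+n^2/(pwb))$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, Lemma~\ref{lem:block} lets us assume $b=w$, $pw\le\kappa n$, and
a budget of $\kappa n^2/(pw^2)$ pops, where $\kappa$ is a small constant.
We may assume $n\le2^w$, since otherwise no run succeeds. Fix the seed of
every round.

\emph{Scripts.}
A \emph{script} is a nonempty list of instructions of three kinds: push a
given block on a given stack; pop a given stack; or run the manager for a
given number of rounds from a given state, round number, and output
position. An instruction takes at most $Kw$ bits for an absolute constant
$K\ge1$. Execute a script from empty stacks, answering fetches from $x$.
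Stop before any illegal action and before exceeding $n/2$ fetches. Each
emit, with its output position, is a claim about one coordinate of $Hx$.

Call a script with $s$ instructions \emph{productive on $x$} if it makes
claims about at least $4Kws$ distinct coordinates and all its claims are
true. For a fixed script, condition on the answers to its fetches. The
claims are then fixed, and at least $n/2$ coordinates of $x$ remain
independent and uniform. By Lemma~\ref{lem:rank}, the script is productive
with probability at most $3^{-2Kws}$. Thus some script is productive with
probability at most
\[
\sum_{s\ge1}2^{Kws}\,3^{-2Kws}\le\tfrac97\bigl(\tfrac29\bigr)^{w}\le2^{-w}.
\]

\emph{A successful run gives a productive script.}
By~\eqref{eq:size}, its graph has $N=O(\kappa n^2/(pw^2))$ vertices. Give
each vertex a cost equal to the number of its fetches divided by $pn$.
Apply the Lipton--Tarjan theorem with $\delta=1/(2p)$, and also delete the
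first vertex. The deleted set $C$ has size $O(\sqrt\kappa\,n/w)$, and each
remaining component $U$ owns at most $n/2$ fetches. Let $o_U$ count its
emits. For small $\kappa$,
\[
\sum_U o_U\ge n-w|C|>12Kw|C|\ge4Kw\sum_U|\partial U|.
\]
Hence $o_U\ge4Kw|\partial U|$ for some $U$.

List in chronological order the maximal intervals of rounds owned by $U$
and the pushes and pops at the outer ends of the arcs in $\partial U$. Each
interval is entered by a boundary spine edge, so this is a script with at
most $|\partial U|$ instructions. By induction on time, its stacks equal the
true stacks with all blocks omitted that $U$ neither pushes nor pops. In
particular, each pop owned by $U$ returns the correct block. The script
reproduces all rounds of $U$ and is productive. This proves part 1.

For part 2, round $p$ down to a power of two. Split indices as $u=u'u''$
and $v=v'v''$, where $u'$ and $v'$ have $\log p$ bits. For each $u'$ in
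order, use $n$ fetches to compute the $n/p$ entries
\[
z_{v''}=\sum_{v'}(-1)^{u'\cdot v'}x_{v'v''},
\]
and push them on stack~1 in packets of $b$ entries. We have
$(Hx)_{u'u''}=\sum_{v''}(-1)^{u''\cdot v''}z_{v''}$. Moving the packets to
stack~2 and back costs $O(n/(pb))$ pops and lets the state accumulate $w$
consecutive outputs. After $O(n/(pw))$ such sweeps, all outputs with prefix
$u'$ have been emitted and the packets are discarded. The counters take
$O(\log n)$ bits. Summing over the $p$ prefixes gives the stated costs.
\end{proof}

\begin{corollary}[Unrestricted retrieval]
\label{cor:retrieval}
Let $w\ge2\log n$ and $wb\le n$. Solving the transform task with
probability at least $2/3$ takes $\Omega(n^{3/2}/\sqrt{wb})$ rounds on a
retrieval $(w,b)$-manager. A deterministic $(O(w),O(b))$-manager attains
this order. A Turing machine with one work tape, two-way read-only input,
and one-way write-only output needs $\Omega(n^{3/2}/\sqrt{\log n})$ steps.
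\end{corollary}

\begin{proof}
For the upper bound take $p=\sqrt{n/(wb)}$. For the lower bound, suppose
$T$ rounds suffice. Then $T\ge n$, and we may assume $T\le n^2\le2^w$.
Apply Theorem~\ref{thm:retrieval} with $p=T/n$. Either $T>\alpha n^2/w$ or
$T^2>\alpha n^3/(wb)$, and each implies the bound because $w\le n$. The
Turing machine is simulated with constant-factor overhead by a retrieval
$(O(\log n),O(1))$-manager that splits the work tape at its head and keeps
the input position in its state.
\end{proof}

\section{Discussion}

\paragraph{Append-only reasoning}
Theorem~\ref{thm:nondet} places no limit on the number of rounds or pushes.
A longer chain of thought cannot replace the missing pops. Additional
append-only agents help only by the bits that their states and windows add
to $w$.

\paragraph{A shallow third transcript}
A third pop-enabled channel that never holds more than $h$ constant-size
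blocks fits in $O(h)$ bits of state. With finite control and
$1\le h=o(n)$, the other two channels still need $\Omega(n^2/h)$ pops for
$\Match$. Linear time therefore requires the third channel to reach linear
depth.

\paragraph{Remaining gaps}
For constant $w$ and two-sided error, our bounds differ by a factor of
$\log n$, which comes from the names and distances exchanged in
Lemma~\ref{lem:separator}. Under unrestricted retrieval, the exponent $3/2$
is exact for the transform. We do not know whether another near-linear-time
transduction forces a larger one.

\section{Conclusion}

The polynomial overhead of reducing three or more pop-enabled transcripts
to two is exactly quadratic. Window size and block size each reduce the
number of pops in direct proportion. Nondeterminism gives no further
saving in the worst case, and neither does bounded-error sampling once the
window can hold a round counter. Retrieval from the input also leaves a
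polynomial gap. Although a third pop-enabled transcript adds no languages,
it can turn a quadratic number of model calls into a linear number.

\end{document}
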